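# Two Lives Suffice for Reinforcement Learning with Hidden Object Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented representations let an agent share experience among objects of the same class, provided that someone supplies the classes. If the classes are hidden and drawn anew in every episode, learning can take a number of episodes exponential in the number of classes, even with one object. We prove that this barrier disappears when each level can be played twice. For stochastic object-oriented MDPs in which each effect depends on one hidden class, we bound regret by a polynomial in the number of objects, the number of classes, the horizon and the number of parameters. The bound does not depend on the number of states, and the classes need not be separated or even identifiable. In particular, arbitrary latent MDPs can be learned from polynomially many pairs of episodes. Two hard domains mark the limits of the result.

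## 1. Introduction

In an *object-oriented MDP* (OO-MDP), the state is a collection of objects and the dynamics are attached to their classes (Diuk et al., 2008). What is learned about one wall then applies to every wall. Diuk et al. analyzed deterministic domains in which the class of each object is given, and closed by asking for stochastic dynamics and for agents that learn the classes themselves. Stochastic effects with given classes have since been treated (Walsh et al., 2009).

Learning the classes runs into a lower bound. One object with $c$ possible hidden classes already yields a *latent MDP*, a mixture of $c$ MDPs in which the component is redrawn in each episode. Such mixtures can require a number of episodes exponential in $c$ (Kwon et al., 2021), and the general upper bound of Kwon et al. (2024) is correspondingly exponential. With $N$ objects, the mixture has $c^N$ components.

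In this paper, we show that the lower bound depends on the independence of consecutive episodes. Suppose that each level is played twice, as in a videogame with two lives, and that each object keeps its class between the lives with probability at least $p>0$. We give an algorithm whose regret over $T$ levels is

$$\tilde O\big(NH\,c^{7/4}\,(dk/p)^{3/4}\,T^{3/4}\big).$$

Here $H$ is the horizon, $k$ is the number of effects and $d$ is the dimension of the space of conditions. Regret is measured on the first life of each level, against the best policy that knows the true rules and class frequencies. An adversary may design the levels. The guarantee concerns samples rather than running time.

Earlier polynomial bounds for latent MDPs rely on some way of telling the components apart. The component may be revealed afterward (Kwon et al., 2021), or the components may be separated and the interaction long enough (Brunskill & Li, 2013; Chen et al., 2024). Related results for partially observable problems assume that observations, possibly repeated ones, distinguish the hidden states (Liu et al., 2022; Guo et al., 2024). Hidden types have also been studied in prediction problems without exploration (Goldman et al., 1993; Herbster et al., 2016; Kong et al., 2020). Our argument cannot proceed by recovering the classes, since identifying a general mixture takes groups of $2c-1$ samples (Vandermeulen & Scott, 2019). We use two lives to measure *inner products between histories*, and show that these are enough for exploration.

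We borrow three tools. The algorithm is a form of optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022). The analysis uses a decoupling argument (Zhang, 2022; Foster et al., 2021), and it propagates errors through linear operators as in spectral learning (Hsu et al., 2012; Liu et al., 2022).

We use a version of Taxi (Dietterich, 2000) to present the model. After the analysis, we construct one domain showing that large groups of interacting hidden objects cannot be learned efficiently, and another giving evidence that the running time cannot be made polynomial.

## 2. Notation

We write $[c]=\{1,\dots,c\}$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms.

The total variation distance between distributions $P$ and $Q$ is $\frac12\sum|P-Q|$. Their Hellinger distance $\delta$ is defined by $\delta^2=1-\sum\sqrt{PQ}$. It cannot increase when a function is applied to the outcome. Since $(\sqrt P+\sqrt Q)^2\le 2(P+Q)$,

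$$\sum\frac{(P-Q)^2}{P+Q}\le4\delta^2. \tag{1}$$

Throughout, a term with a zero denominator also has a zero numerator and is omitted.

## 3. Representation with Hidden Classes

Imagine a Taxi grid containing $N$ gates that all look alike. Some open whenever they are pushed, some open half of the time, and some open only if a passenger is aboard. The taxi sees where the gates are and what happens when it pushes them. It is never told the class of a gate, how each class behaves, or how common each class is.

Each new level has a new map and new gates. A good driver may test a gate early in order to choose a route later, so policies must depend on the history.

### 3.1. Transition Dynamics

Let $X$ be a finite set of *situations*. In an OO-MDP, a situation consists of an action, an attribute to be updated, and the truth values of the terms, such as $\mathit{touch}_N(\mathit{taxi},\mathit{gate})$. Let $Y$ be a set of $k$ *effects*.

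**Definition 1** *A* model $\theta$ *consists of class frequencies $\rho$ on $[c]$, a persistence probability $q$, and a distribution $P_z(\cdot\mid x)$ on $Y$ for each class $z$ and situation $x$.*

**Definition 2** *A* layout *has $N$ objects, finite sets of states and actions, an initial state distribution and a horizon $H$. It includes a rule that selects an object and a situation from the trajectory so far and the current action, and a rule that computes the next state from the effect. It assigns each trajectory a total reward in $[0,1]$.*

The agent is shown the layout. It observes states, selected objects, situations and effects. A step that updates several objects or attributes is written as several steps, and unknown rewards can be included in the effects. Play proceeds as follows, under a true model $\theta^*$.

```
1: for levels t = 1, ..., T do
2:    An adversary, who sees all earlier levels, announces a layout.
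3:    Each object independently draws a hidden class from ρ.
4:    The agent plays one life of H steps. An object of class z
      in situation x produces an effect drawn from P_z(.|x).
5:    Each object independently keeps its class with probability q
      and otherwise redraws it from ρ. The agent is not told which.
6:    The layout restarts and the agent plays a second life.
7: end for
```

**Definition 3** *Let $V_t(\theta)$ be the largest expected reward of a history-dependent policy in one life of layout $t$ under model $\theta$. Let $r_t$ be the agent's reward in the first life. The* regret *is $\mathbb E\sum_{t\le T}(V_t(\theta^*)-r_t)$.*

The case $q=1$ is an exact replay. When $q=0$, all lives have independent classes and the lower bound of Kwon et al. (2021) applies.

## 4. *DOUBLETAKE*: Learning and Solving OO-MDPs with Hidden Classes

Our algorithm, *DOUBLETAKE*, works under three assumptions.

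**Assumption 1** *The distribution of each effect depends on the hidden class of one object, as in Section 3.1.*

**Assumption 2** *There is a known map $\phi:X\to\mathbb R^d$ such that each function $x\mapsto P_z(y\mid x)$ is linear in $\phi(x)$.*

**Assumption 3** *The persistence satisfies $q\ge p$ for a known $p>0$.*

Assumption 1 allows arbitrary dependence on the visible attributes of other objects. We relax it in Corollary 2.

Assumption 2 always holds with $d=|X|$. It also covers conjunctive rules. Suppose that for each action and attribute, a class has disjoint conditions, each involving at most $M$ of the $n$ terms and each with its own effect distribution, and that nothing changes when no condition holds. Indicators of conjunctions then give $d\le(2n+1)^M$ per action–attribute pair. This is the order of the worst-case bound that Diuk et al. state for known classes.

From now on, "model" means a model satisfying these assumptions.

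### 4.1. Definitions and Data Structures

- A *record* is a sequence $h=(x_1y_1\cdots x_jy_j)$ of length $|h|=j\le H$. It lists what happened to one object in one life. The empty record is $\emptyset$.

- The *vector* of a record is $a_h\in\mathbb R^c$, with
$$a_h(z)=\sqrt{\rho_z}\,\prod_{i\le j}P_z(y_i\mid x_i).$$
Thus $\|a_\emptyset\|=1$ and $a_{hxy}=D_{xy}a_h$, where $D_{xy}$ is diagonal with entries $P_z(y\mid x)$. For every $x$ and every $v\in\mathbb R^c$,
$$\sum_y\|D_{xy}v\|_1=\|v\|_1,\qquad \sum_y\|D_{xy}v\|^2\le\|v\|^2. \tag{2}$$

- The *likelihoods* of one record, and of a pair of records from two lives, are
$$F(h)=\langle a_\emptyset,a_h\rangle,\qquad G(h,g)=q\langle a_h,a_g\rangle+(1-q)F(h)F(g).$$
Put $J=(qI+(1-q)a_\emptyset a_\emptyset^\top)^{1/2}$. Its eigenvalues lie in $[\sqrt p,1]$, and
$$G(h,g)=\langle Ja_h,Ja_g\rangle,\qquad F(h)=G(\emptyset,h). \tag{3}$$
We write $F_\theta$ and $G_\theta$ to indicate the model.

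- A *tester* is a randomized procedure that presents situations to one object, receives effects, and stops after at most $H$ of them. Let $w(h)$ be the probability that it presents the situations of $h$ when answered with the effects of $h$. Let $w(h,x)$ and $\tilde w(h)$ be the probabilities that it does so and then presents $x$, or stops, respectively. Then
$$w(\emptyset)=1,\qquad w(hxy)=w(h,x),\qquad w(h)=\tilde w(h)+\sum_xw(h,x).$$
Its final record has distribution $\tilde w(h)F(h)$. Independent runs in the two lives have joint distribution $\tilde w(h)\tilde w(g)G(h,g)$. Summing probabilities separately for each class and using $\sum_z\sqrt{\rho_z}\le\sqrt c$ gives
$$\sum_h\tilde w(h)\|a_h\|\le\sqrt c,\qquad \sum_{h,x}w(h,x)\|a_h\|\le H\sqrt c. \tag{4}$$

- The *mixture* of a random tester draws a tester and runs it. Its weights are the expected weights.

- The algorithm maintains weights on a finite set $\Theta$ of models. We may assume that the vectors $\phi(x)$ span $\mathbb R^d$. Choose $d$ of them with largest absolute determinant. By Cramer's rule, every $\phi(x)$ is a combination of these with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). A model is determined by $q$, $\rho$ and its effect probabilities in these $d$ situations, which are at most $3cdk$ numbers in $[0,1]$. Divide this cube into cells of side
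$$\alpha=\frac1{T^2(2Nc+Hdk)},$$
and let $\Theta$ contain one model from each cell that has one. Then $\ln|\Theta|\le\Lambda:=3cdk\ln(1/\alpha)$.

### 4.2. Two Lives in Taxi

Suppose that $q=1$ and the taxi pushes one gate once per life. In a first model, half of all gates always open and the others never do. In a second model, every gate opens with probability $1/2$. Both models have $F(\mathit{open})=F(\mathit{shut})=1/2$.

The second life separates them. In the first model, $a_{\mathit{open}}$ and $a_{\mathit{shut}}$ are orthogonal and $G(\mathit{open},\mathit{shut})=0$. In the second, the two vectors are equal and $G(\mathit{open},\mathit{shut})=1/4$.

With many classes, this experiment reveals only the mean and variance of the opening probability, so it does not identify the classes. It does reveal which linear relations hold among the vectors $a_h$, because a Gram matrix determines those relations. A linear relation survives when the same continuation is appended to all its records. This is what lets the agent generalize to records that it has never produced.

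### 4.3. Learning Algorithm

Set

$$\Gamma_0=8H\sqrt{kdc^3}\,p^{-3/4},\qquad \Gamma=N\Gamma_0,\qquad \gamma=\frac{(\Lambda/T)^{3/4}}{\Gamma}.$$

**Algorithm 1** *DOUBLETAKE*

```
1: Let ν_1 be uniform on Θ.
2: for levels t = 1, ..., T do
3:    Observe the layout. For each θ, let π_θ attain V_t(θ).
4:    Draw θ1 and θ2 independently from ν_t.
5:    Play π_θ1 in the first life and π_θ2 in the second.
6:    Choose an object uniformly. Let h and g be its two records.
7:    Set ν_{t+1}(θ) ∝ ν_t(θ) · exp(γ V_t(θ)) · sqrt(G_θ(h,g)).
8: end for
```

If all weights vanish, the algorithm acts arbitrarily from then on. The independent draws in line 4 matter. In a deterministic level, repeating one policy would only repeat its trajectory.

## 5. Analysis

The proof has two parts. We first consider one object, and show that errors on testers chosen specifically for a model can be detected using two testers chosen independently of it. We then pass to $N$ objects and bound the regret.

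Fix a model $\theta$. For a tester $\tau$ and another model $\theta'$, let $\mathrm{err}(\tau,\theta')$ be the total variation distance between the one-life distributions under $\theta$ and $\theta'$. Let $\delta(\tau,\theta')$ be the Hellinger distance between the two-life distributions.

**Lemma 1** *If $A$ and $B$ are real matrices of the same shape with $c$ rows, some orthogonal matrix $U$ satisfies*
$$\|B-UA\|_F^2\le\sqrt{2c}\,\|A^\top A-B^\top B\|_F.$$

**Proof:** By the singular value decomposition, the minimum of the left side is $\|A\|_F^2+\|B\|_F^2-2\|AB^\top\|_*$.

Write the polar decompositions $A=V\bar A$ and $B=W\bar B$, where $\bar A=(A^\top A)^{1/2}$, $\bar B=(B^\top B)^{1/2}$, and $V,W$ are partial isometries. Since $\bar A\bar B=V^\top AB^\top W$, we have $\operatorname{tr}(\bar A\bar B)\le\|AB^\top\|_*$. So the minimum is at most $\|\bar A-\bar B\|_F^2$.

The inequality of Powers and Størmer (1970) states that $\|\bar A-\bar B\|_F^2\le\|\bar A^2-\bar B^2\|_*$ for positive semidefinite $\bar A,\bar B$. The matrix $\bar A^2-\bar B^2$ has rank at most $2c$, which gives the claim. □

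**Theorem 1** *Let $(\theta',\tau)$ be a random pair of a model and a tester, taking finitely many values and arbitrarily correlated. Let $\bar\tau$ be the mixture of $\tau$. Then*
$$\mathbb E\,\mathrm{err}(\tau,\theta')\le\Gamma_0\,\big(\mathbb E\,\delta(\bar\tau,\theta')^2\big)^{1/4}.$$

**Proof:** Primes denote quantities of $\theta'$, and $\bar w$ denotes the weights of $\bar\tau$. In the first three steps we fix $\theta'$ and put

$$\delta=\delta(\bar\tau,\theta'),\qquad \eta=\frac{8H\sqrt c\,\delta}{p},\qquad s_h=\max(\|a_h\|,\|a'_h\|).$$

*Step 1: one linear map aligns the two models on the data.* Fix lengths $i,j\in\{0,\dots,H\}$. Consider the events that the first record begins with $h$ and the second with $g$, for $|h|=i$ and $|g|=j$. They are disjoint and have probabilities $\bar w(h)\bar w(g)G(h,g)$ under $\theta$, and likewise under $\theta'$.

By (3), $G(h,g)+G'(h,g)\le2s_hs_g$. Applying (1) and summing over $i$ and $j$ gives

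$$\sum_{h,g}\frac{\bar w(h)\bar w(g)}{s_hs_g}\big(G(h,g)-G'(h,g)\big)^2\le8(H+1)^2\delta^2.$$

The left side is $\|A^\top A-B^\top B\|_F^2$ for the matrices with columns $\sqrt{\bar w(h)/s_h}\,Ja_h$ and $\sqrt{\bar w(h)/s_h}\,J'a'_h$. Lemma 1 provides an orthogonal $U$ with

$$\sum_h\frac{\bar w(h)}{s_h}\|J'a'_h-UJa_h\|^2\le4\sqrt c\,(H+1)\delta\le p\eta.$$

Define $\Phi=(J')^{-1}UJ$ and, for every record, $e_h=a'_h-\Phi a_h$. Since $\|(J')^{-1}\|\le p^{-1/2}$,

$$\|\Phi\|\le p^{-1/2},\qquad \sum_h\bar w(h)\frac{\|e_h\|^2}{s_h}\le\eta. \tag{5}$$

In particular, $\|e_\emptyset\|^2\le\eta$.

*Step 2: the map nearly commutes with the updates on the data.* Put $E_{xy}=D'_{xy}\Phi-\Phi D_{xy}$. Then

$$e_{hxy}=D'_{xy}e_h+E_{xy}a_h. \tag{6}$$

We claim that, for all $x$ and all $h$ with $|h|<H$,

$$\sum_y\frac{\|E_{xy}a_h\|^2}{\|a_h\|}\le\frac1{\sqrt p}\left(8\frac{\|e_h\|^2}{s_h}+4\sum_y\frac{\|e_{hxy}\|^2}{s_{hxy}}\right). \tag{7}$$

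- Suppose that $s_h\le2\|a_h\|/\sqrt p$. By (6) and (2), $\sum_y\|E_{xy}a_h\|^2\le2\|e_h\|^2+2\sum_y\|e_{hxy}\|^2$. Divide by $\|a_h\|\ge\sqrt p\,s_h/2$ and use $s_{hxy}\le s_h$.

- Otherwise $s_h=\|a'_h\|$ and $\|\Phi a_h\|\le s_h/2$, so $\|e_h\|\ge s_h/2$. By (2) and (5), $\sum_y\|E_{xy}a_h\|^2\le4\|a_h\|^2/p$. The left side of (7) is therefore at most $2s_h/\sqrt p$, which is at most $8\|e_h\|^2/(\sqrt p\,s_h)$.

Multiplying (7) by $\bar w(h,x)$, summing, and applying (5), we obtain

$$Q:=\sum_{h,x}\bar w(h,x)\sum_y\frac{\|E_{xy}a_h\|^2}{\|a_h\|}\le\frac{12\eta}{\sqrt p}. \tag{8}$$

*Step 3: failures to commute accumulate only additively.* For any tester $\tau$ with weights $w$, define

$$C(\tau)=\sum_{h,x}w(h,x)\sum_y\|E_{xy}a_h\|_1.$$

By (6) and the $\ell_1$ identity in (2),

$$\sum_{h\ne\emptyset}w(h)\|e_h\|_1\le\sum_h\big(w(h)-\tilde w(h)\big)\|e_h\|_1+C(\tau).$$

Cancelling gives $\sum_h\tilde w(h)\|e_h\|_1\le\|e_\emptyset\|_1+C(\tau)$.

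By (3) and the orthogonality of $U$,

$$F'(h)-F(h)=\langle J'a'_\emptyset,J'e_h\rangle+\langle J'e_\emptyset,UJa_h\rangle.$$

This has absolute value at most $\|e_h\|_1+\|e_\emptyset\|\,\|a_h\|$. Sum with weights $\tilde w(h)$, and use (4) and $\|e_\emptyset\|_1\le\sqrt{c\eta}$. The result is

$$\mathrm{err}(\tau,\theta')\le\tfrac12C(\tau)+\sqrt{c\eta}. \tag{9}$$

*Step 4: decoupling.* Whenever $a_h\ne0$, put

$$u_{hx}=\phi(x)\otimes\frac{a_h}{\|a_h\|}\in\mathbb R^{dc},\qquad \mu_\tau(h,x)=w(h,x)\|a_h\|.$$

These definitions do not involve $\theta'$. By Assumption 2, each $E_{xy}$ is linear in $\phi(x)$. Hence there is a $kc\times dc$ matrix $L$, depending on $\theta'$, such that $Lu_{hx}$ stacks the vectors $E_{xy}a_h/\|a_h\|$ over $y$.

Let $\Sigma=\sum\mu_{\bar\tau}(h,x)u_{hx}u_{hx}^\top$, with pseudoinverse $\Sigma^+$. Then $Q=\|L\Sigma^{1/2}\|_F^2$. For any possible value of $\tau$, each $u_{hx}$ with $\mu_\tau(h,x)>0$ lies in the range of $\Sigma$. Therefore

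$$C(\tau)=\sum_{h,x}\mu_\tau(h,x)\|Lu_{hx}\|_1\le\sqrt{kcQ}\,\sum_{h,x}\mu_\tau(h,x)\sqrt{u_{hx}^\top\Sigma^+u_{hx}}.$$

By Cauchy–Schwarz and (4), the expected square of the last sum is at most

$$H\sqrt c\,\sum_{h,x}\mu_{\bar\tau}(h,x)\,u_{hx}^\top\Sigma^+u_{hx}=H\sqrt c\,\operatorname{rank}\Sigma\le H\sqrt c\,dc.$$

Another application of Cauchy–Schwarz, together with (8), gives

$$\mathbb E\,C(\tau)\le\sqrt{kc\cdot\mathbb EQ\cdot H\sqrt c\,dc}\le\sqrt{96}\,H\sqrt{kdc^3}\,p^{-3/4}\sqrt{\mathbb E\delta}.$$

Also,

$$\mathbb E\sqrt{c\eta}\le\sqrt8\,H\sqrt{kdc^3}\,p^{-3/4}\sqrt{\mathbb E\delta}.$$

The theorem follows from (9), since $\sqrt{24}+\sqrt8<8$ and $\mathbb E\delta\le(\mathbb E\delta^2)^{1/2}$. □

With several objects, the way one object is tested depends on the classes of the others, which can also persist. The next proof handles this by conditioning on what persists.

**Theorem 2** *Under Assumptions 1–3, for every true model and every adversary, the regret of* DOUBLETAKE *is at most*
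$$3\Gamma\Lambda^{1/4}T^{3/4}+3=\tilde O\big(NH\,c^{7/4}(dk/p)^{3/4}T^{3/4}\big).$$

**Proof:** The bound is trivial if $\Lambda\ge T$, so assume $\Lambda<T$. Then $\gamma\le1/8$. We first suppose that $\theta^*\in\Theta$. All distances below are measured from $\theta^*$.

*Reduction to one object.* Condition on the past and on layout $t$, and fix an object $o$. Let $\xi$ specify which of the other objects keep their classes, together with the classes that they keep.

Given $\xi$, a policy $\pi_\theta$ defines a tester $\tau_{o,\xi,\theta}$ for $o$. This tester draws the remaining objects' classes, runs the policy and the layout, and generates the other objects' effects from $\theta^*$. Let $\bar\tau_{o,\xi}$ be its mixture over $\theta\sim\nu_t$.

Conditionally on $\xi$, the two lives apply independent runs of $\bar\tau_{o,\xi}$ to $o$. The classes of $o$ are independent of $\xi$. Hence the records $h,g$ in line 6 satisfy, for each fixed $\theta$,

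$$\mathbb E\sqrt{\frac{G_\theta(h,g)}{G_{\theta^*}(h,g)}}=1-I_t(\theta),\qquad I_t(\theta):=\mathbb E_{o,\xi}\,\delta(\bar\tau_{o,\xi},\theta)^2, \tag{10}$$

where $o$ is uniform.

Now consider one life played with $\pi_\theta$, and let $h_o$ be the record of object $o$. Under any model, the probability of a trajectory is $\prod_oF(h_o)$ times a factor that does not depend on the model. Put $\ell_o=F_\theta(h_o)/F_{\theta^*}(h_o)$. The total variation distance between the trajectory distributions under $\theta$ and $\theta^*$ is

$$\mathbb E_{\theta^*}\Big(1-\prod_o\ell_o\Big)_+\le\sum_o\mathbb E_{\theta^*}(1-\ell_o)_+=\sum_o\mathbb E_\xi\,\mathrm{err}(\tau_{o,\xi,\theta},\theta).$$

Apply Theorem 1 for each $(o,\xi)$, and then Jensen's inequality. The average of this distance over $\theta\sim\nu_t$ is at most $\Gamma I_t^{1/4}$, where $I_t=\mathbb E_{\nu_t}I_t(\theta)$.

Write $\Delta_t(\theta)=V_t(\theta)-V_t(\theta^*)$ and $\Delta_t=\mathbb E_{\nu_t}\Delta_t(\theta)$. Rewards lie in $[0,1]$, so the conditional regret of level $t$ is at most

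$$-\Delta_t+\Gamma I_t^{1/4}. \tag{11}$$

*The weights.* Let $h_j,g_j$ be the records used at level $j$, and set

$$Z_t=\sum_{\theta\in\Theta}\ \prod_{j<t}e^{\gamma\Delta_j(\theta)}\sqrt{\frac{G_\theta(h_j,g_j)}{G_{\theta^*}(h_j,g_j)}}.$$

The summands are proportional to $\nu_t$. We have $Z_1=|\Theta|$, and the summand for $\theta^*$ shows that $Z_{T+1}\ge1$.

Since $|\Delta_t(\theta)|\le1$, we have $\frac12\le e^{\gamma\Delta_t(\theta)}\le1+\gamma\Delta_t(\theta)+\gamma^2$. By (10) and $\ln v\le v-1$, the conditional expectation of $\ln(Z_{t+1}/Z_t)$ is at most $\gamma\Delta_t+\gamma^2-I_t/2$. Summing over levels,

$$\mathbb E\sum_t(-\Delta_t)\le\frac\Lambda\gamma+\gamma T-\mathbb E\sum_t\frac{I_t}{2\gamma}.$$

The maximum of $\Gamma v-v^4/(2\gamma)$ over $v\ge0$ is attained at $v^3=\Gamma\gamma/2$ and is less than $\Gamma^{4/3}\gamma^{1/3}$. Taking $v=I_t^{1/4}$ and using (11), the regret is at most

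$$\frac\Lambda\gamma+\gamma T+T\,\Gamma^{4/3}\gamma^{1/3}\le3\Gamma\Lambda^{1/4}T^{3/4}.$$

*Models outside $\Theta$.* Let $\theta^\circ\in\Theta$ lie in the cell of $\theta^*$. In total variation, the two models differ by at most $\alpha$ per persistence decision, $c\alpha/2$ per class draw and $dk\alpha/2$ per effect.

Runs of the same algorithm and adversary under the two models can therefore be coupled to agree except with probability $T(2Nc+Hdk)\alpha=1/T$. Moreover, $|V_t(\theta^*)-V_t(\theta^\circ)|\le1/T^2$ for every layout. The sum in Definition 3 lies in $[-T,T]$, so the two regrets differ by at most $3$. □

Each second life has the same conditional expected reward as the first, so the same bound holds for the second lives.

**Corollary 1** *Consider any latent MDP with $c$ components, $S$ states, $A$ actions, horizon $H$ and rewards in $\{0,1/H\}$. Suppose that episodes come in independent pairs, and that within a pair the component is kept with a fixed probability $q\ge p$ and otherwise redrawn. Then*
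$$\tilde O\big(c^7S^6A^3H^4\,p^{-3}\varepsilon^{-4}\big)$$
*pairs suffice to output a policy with expected suboptimality at most $\varepsilon$ on a single episode.*

**Proof:** Use one object. The situations are the state–action pairs, plus one that generates the initial state. An effect is a next state together with a reward. Thus $d=SA+1$, $k=2S$, and the horizon is $H+1$. Output the first-life policy of a uniformly chosen level. Its expected suboptimality is the regret divided by $T$. □

A layout may itself contain restarts. So, to learn an optimal strategy for adapting over $m$ episodes of a new task, it suffices to train with $2m$ episodes per task.

We can also let effects depend on two hidden classes. Suppose that the layout specifies a *contact graph* on the objects, and that a step may select two adjacent objects. Its effect is then drawn from $P_{z,z'}(\cdot\mid x)$, again linear in $\phi(x)$.

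**Corollary 2** *Suppose that $q=1$ and every connected component of every contact graph has at most $b$ objects. Then regret $\tilde O\big(NH\,c^{7b/4}(b^2dk)^{3/4}T^{3/4}\big)$ is achievable.*

**Proof:** Pad each component to size $b$ with unused objects, and treat it as one object with $c^b$ classes. Include in the situation the positions of the selected objects within their component. This multiplies $d$ by at most $b^2$. Apply Theorem 2. □

## 6. Hard Domains

The first domain shows that the exponential dependence on $b$ in Corollary 2 is necessary. The second concerns computation.

### 6.1. Dominoes

In this domain, hidden information passes from object to object along a tree.

**Theorem 3** *Take a connected contact graph on $b$ objects, with a rooted spanning tree in which each vertex has at most $m$ children. Let $s>R\ge1$ be integers. There is a layout with $H=2b$, $k=2$, $d\le2^s+b$ and $c=2^{s+m}$ with the following property. For every $T\le2^{(s-R)b}/4$, every learner has regret at least $T/4$ on some model with deterministic effects, even if it plays each level $R$ times with unchanged classes.*

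**Proof:** All arithmetic is over $\mathbb F_2$. The class of an object $v$ consists of a uniform vector $z_v\in\mathbb F_2^s$ and $m$ uniform mask bits. For each child $u$ of $v$, designate a different one of these bits as $\beta_{vu}$.

The unknown rules contain a nonzero secret $j_v^*\in\mathbb F_2^s$ for each vertex. Define

$$y_v=\langle z_v,j_v^*\rangle+\beta_{\mathrm{parent}(v),v}+\sum_{u\text{ child of }v}\beta_{vu},$$

omitting the parent term at the root. This is the effect of a situation reserved for $v$, and it depends only on the classes of $v$ and its parent.

In each life, the agent first chooses one nonzero probe $j_v$ for each object and observes $\langle z_v,j_v\rangle$. It then observes $y_v$ for all non-root vertices. Finally it guesses $y_{\mathrm{root}}$, which is revealed, and earns reward $1$ if it is right. Since $\sum_vy_v=\sum_v\langle z_v,j_v^*\rangle$, an agent that knows the secrets always earns $1$.

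Say that a level is *hit* if, for every $v$, the secret $j_v^*$ lies in the span of the $R$ probes applied to $v$. Each designated mask occurs in exactly two of the forms $y_v$, at the two ends of a tree edge. So the only nonempty sum of these forms that is free of masks is their total. Unless the level is hit, the forms $y_v$ are therefore linearly independent modulo the probed forms.

Consider a null process in which the $y_v$ are replaced by independent uniform bits, fixed within each level. By the preceding paragraph, every transcript without a hit has the same probability in the real and null processes. Their total variation distance is thus at most the null probability of a hit.

The null process does not depend on the secrets. For uniform independent secrets, its probability of a hit within $T$ levels is at most

$$T\left(\frac{2^R-1}{2^s-1}\right)^b\le T\,2^{(R-s)b}\le\frac14.$$

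Fix secrets for which this bound holds. The expected total first-life reward is $T/2$ in the null process, and hence at most $3T/4$ in the real one. □

For a path with $R=2$ and $s=3$, sixteen classes already force $2^{\Omega(b)}$ levels. For any connected graph, taking $R=2$ and $s=b+2$ gives $c\le2^{3b}$ and $d\le2c$, and forces $\Omega(c^{b/3})$ levels.

Together with Corollary 2, this gives a dichotomy. With exact replay, a family of contact graphs admits a polynomial two-life sample bound if and only if its connected components have bounded size.

### 6.2. Corridor

We use a form of the noisy sparse XOR assumption (Alekhnovich, 2003; Feldman et al., 2015). Draw a uniform secret $\sigma\in\mathbb F_2^{\ell\times K}$. An example is a uniform tuple $(j_1,\dots,j_\ell)\in[K]^\ell$ with label $\sum_i\sigma_{i,j_i}$, flipped with probability $0.1$. The assumption is that for every constant $a$ there is a constant $\ell$ such that no polynomial-time algorithm, given $K^a$ examples, predicts a fresh label with probability $0.6$ for all large $K$.

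**Proposition 1** *Under this assumption, no polynomial-time learner has regret $\mathrm{poly}(c,d,H)\,T^{3/4}$, even with $N=1$, $k=2$ and $q=1$.*

**Proof:** Let the class $z\in\mathbb F_2^\ell$ have even parity with probability $0.9$ and be uniform given its parity. In situation $(i,j)$ the effect is $z_i+\sigma_{i,j}$.

A layout is a corridor that forces the situations $(1,j_1),\dots,(\ell,j_\ell)$ for a uniform tuple. The agent is rewarded for guessing the last effect. Knowing the model, it earns $0.9$.

One labeled example simulates a level: draw the effects uniformly subject to their sum being the label, and repeat them in the second life. Here $c=2^\ell$, $H=\ell$ and $d=\ell K$. So, for some $a$ independent of $\ell$, the supposed learner has average reward at least $0.7$ over $T=K^a$ levels when $K$ is large.

Simulate it up to a uniformly chosen level, and present a fresh tuple with $\ell-1$ uniform effects. Its guess plus the sum of those effects equals the fresh label with probability at least $0.7$, contradicting the assumption. □

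## 7. Conclusions and Future Work

We showed that an agent can learn to act near-optimally among stochastic objects whose classes it is never told. A second life, in which classes persist with any inverse-polynomial probability, reduces the sample complexity from exponential to polynomial in the number of classes. The result holds for arbitrary layouts and requires no separation. With exact replay, it extends to interactions between hidden objects precisely when those objects form groups of bounded size.

The main limitation is computation, since *DOUBLETAKE* maintains exponentially many models and plans optimally in them. Proposition 1 indicates that inefficiency is unavoidable when layouts vary. It leaves open whether a fixed tabular latent MDP can be learned from pairs of episodes in polynomial time, given a planner.

We also do not know whether the rate $T^{3/4}$ can be improved to $T^{1/2}$ while keeping the dependence on $c$ polynomial. A further question is which forms of inheritance or correlation among classes can be exploited with only two lives.
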